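# ON THE EXACT ASYMPTOTICS OF ITERATED LORENZ CURVES

Claude

*Autonomous unpublished manuscript*

Ignatov and Yordanov proved that the iterated Lorenz curves of a non-negative random variable with a positive finite mean converge uniformly to $x^\phi$, where $\phi$ is the golden section. Under the same assumption, we determine how they converge. We construct an injective map from Lorenz curves to smooth functions that turns the Lorenz operator into a linear dilation, and we expand the iterates asymptotically to all orders. Unless the error vanishes, it is either of exact order $\phi^{-kn}$ for an integer $k\ge2$, with an explicit universal shape, or smaller than every exponential. Every $k$ occurs, and $k=2$ on an open dense set of Lorenz curves. The fastest possible decay has the form $\exp(-(c+o(1))\phi^n)$, and every $c>0$ occurs. The classification also holds for the distance between two orbits. For continuous, strictly increasing distribution functions on $[0,1]$, it extends to the reflected iteration.

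**Key words:** Lorenz curve, iteration, golden section, linearization, asymptotic expansion.

## INTRODUCTION

A Lorenz curve is a distribution function on $[0,1]$, so it has a Lorenz curve of its own (*Arnold*, 2015). Repeating this step defines a dynamical system. Its convergence to $G(x)=x^\phi$ was left open in (*Kämpke* & *Radermacher*, 2015, Section 7.2.1.1). It was proved in (*Ignatov* & *Yordanov*, 2024, Theorem 1) for every non-negative starting variable with a positive finite mean. That paper traces the conjecture to work of Chobanov and Ignatov from 2002.

Their proof traps the $n$-th iterate between two powers whose exponents are consecutive Fibonacci ratios. These bounds give an error $O(\phi^{-2n})$, and to our knowledge nothing finer is known. The sequel (*Yordanov*, 2025) treats random vectors under total positivity or reverse regularity assumptions. The closely related equation $f'=1/(f\circ f)$ is studied in (*Pétermann*, *Rémy* & *Vardi*, 1999), and an analogous iteration for decreasing functions in (*Miyamoto*, 2024).

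The bounds leave several questions open. What is the actual error for a given starting distribution? Which rates can occur? Does the iteration lose the information about its starting point? We answer these with one object, a smooth function $W_F$ obtained by magnifying the far lower tail of the iterates. It determines the initial Lorenz curve, and the Lorenz operator acts on it linearly. Its behavior near the origin gives the rate of convergence. The main difficulty is injectivity, because each backward step of the iteration loses a derivative.

Step 1 of our first proof is the induction of Ignatov and Yordanov in differential form. The definition of $W_F$ is modeled on the linearization of (*Koenigs*, 1884). Normalizing maps and quantized decay rates are known for the Navier–Stokes equations from (*Foias* & *Saut*, 1987); see also (*Foias*, *Hoang* & *Saut*, 2017). Our injectivity proof adapts the idea, used for backward uniqueness in (*Agmon* & *Nirenberg*, 1967), of controlling a quotient of norms. Our construction of orbits uses shrinking radii, as in the abstract Cauchy–Kowalevski theorem (*Nirenberg*, 1972). None of these theorems is invoked. Three elementary lemmas are proved in the appendix.

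## MAIN RESULTS

Put $\phi=\frac{1+\sqrt5}{2}$ and $q=1/\phi$, so that $\phi-q=1$ and $1-q=q^2$. We call $F$ *admissible* if it is the distribution function of a non-negative random variable with a positive finite mean. Define

$$TF(x)=\frac{\int_0^xF^{-1}(u)\,du}{\int_0^1F^{-1}(u)\,du},\qquad L_0=TF,\qquad L_{n+1}=TL_n. \tag{1}$$

We always write $t=\log(1/x)$ for $0<x\le 1$. For $n\ge1$ and $s\ge0$, let

$$h_n(t)=-\log L_n(e^{-t}),\qquad W_n(s)=(-\phi)^n\left(h_n(\phi^ns)-\phi^{n+1}s\right). \tag{2}$$

A tilde marks the objects built from a second admissible $\tilde F$, and $\|\cdot\|$ is the supremum norm. Unless stated otherwise, constants depend only on the orders of the derivatives and expansions involved. In particular, they do not depend on $n$, $x$, $F$ or $\tilde F$.

### 1.1. PRIMAL CASE

**Theorem 1.** *Let $F$ and $\tilde F$ be admissible.*

*(a) The functions $W_n$ converge locally uniformly to a function $W_F\in C^\infty[0,\infty)$, with $W_F(0)=0$ and $\|W_F^{(j)}\|\le C_j$ for $j\ge1$. Moreover,*

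$$W_{TF}(s)=-q\,W_F(qs). \tag{3}$$

*(b) $W_F=W_{\tilde F}$ if and only if $L_0=\tilde L_0$. If $W_F=W_{\tilde F}$ near $0$, then $L_0=\tilde L_0$ near $1$.*

*(c) There are polynomials $Q_i,R_i$, whose coefficients are universal polynomials in the derivatives of $W_F$ at $0$, such that for every $N\ge2$*

$$L_n(x)=x^\phi\Big[1+\sum_{i=2}^{N-1}q^{in}\big(Q_i(t)+(-1)^nR_i(t)\big)\Big]+O(q^{Nn}) \tag{4}$$

*uniformly in $x$ and $F$. If $W_F(s)=c_1s+c_2s^2+O(s^3)$, the first terms are*

$$L_n(x)=x^\phi\Big[1-(-1)^n\big(c_1q^{2n}t+c_2q^{3n}(t^2-2t)\big)\Big]+O(q^{4n}). \tag{5}$$

**Proof.** *Step 1: the recursion.* The function $L_0^{-1}$ is positive, continuous, increasing and concave on $(0,1]$. Hence

$$\tfrac12xL_0^{-1}(x)\le\int_0^xL_0^{-1}\le xL_0^{-1}(x),$$

which means that $1\le h_1'\le2$. Put $g_n=h_n^{-1}$ and $\mu_n=\int_0^1L_n^{-1}$. Then (1) reads $e^{-h_{n+1}(t)}=\mu_n^{-1}\int_t^\infty e^{-r-g_n(r)}dr$. By induction $h_n\in C^n[0,\infty)$, and differentiation gives

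$$g_n(t)=h_{n+1}(t)-t-\log\frac{h_{n+1}'(t)}{h_{n+1}'(0)},\qquad \frac1{h_{n+1}'(t)}=\int_0^\infty e^{-r-g_n(t+r)+g_n(t)}\,dr. \tag{6}$$

By the second identity, $\alpha\le h_n'\le\beta$ implies $1+1/\beta\le h_{n+1}'\le1+1/\alpha$. The map $\alpha\mapsto1+1/\alpha$ multiplies $(\alpha-\phi)/(\alpha+q)$ by $-q^2$. Therefore

$$1\le h_n'\le2,\qquad \|h_n'-\phi\|\le Cq^{2n}. \tag{7}$$

Put $\varepsilon_n=q^{n+2}$ and $\delta_n=(-1)^nq^{2n+1}$. Define $K_n$ and $V_n$ by

$$K_n(s)=q^{n+1}h_n(\phi^ns)=s+\delta_nW_n(s),\qquad K_n^{-1}(s)=s-\delta_nV_n(s). \tag{8}$$

By (7), $q\le K_n'\le2q$, and $W_n'$ and $V_n'$ are uniformly bounded. Substitute $t=\phi^{n+1}s$ in the first identity of (6) and use $\delta_{n+1}=-q^2\delta_n$. The iteration becomes

$$W_n=V_n\circ K_n,\qquad V_n(s)=W_{n+1}(s)-\frac{\varepsilon_n}{\delta_{n+1}}\log\frac{1+\delta_{n+1}W_{n+1}'(s)}{1+\delta_{n+1}W_{n+1}'(0)}. \tag{9}$$

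*Step 2: bounds for all derivatives.* We claim that

$$\|W_n^{(j)}\|+\|V_n^{(j)}\|\le C_j\qquad(1\le j\le n). \tag{10}$$

Put $y_n=W_n'/K_n'$ and $v_n=V_n'$, so that $1-\delta_ny_n=1/K_n'$. From (8) and (9),

$$v_n=y_n\circ K_n^{-1},\qquad (K_n^{-1})'=1-\delta_nv_n,\qquad y_{n+1}-\varepsilon_ny_{n+1}'=v_n-\delta_{n+1}v_ny_{n+1}. \tag{11}$$

Solve the last equation for $y_{n+1}'$ and use induction on $n$. This shows that the derivatives of $y_n$ and $v_n$ up to order $n-1$ are bounded by constants depending only on $n$.

To remove that dependence, let $k\ge1$ and suppose it has been removed for all orders below $k$. For $n\ge k+1$, the chain rule gives

$$\|v_n^{(k)}\|\le(1+Cq^{2n})\|y_n^{(k)}\|+Cq^{2n}.$$

Differentiating the last equation of (11) $k$ times and applying Lemma A1 gives

$$\|y_{n+1}^{(k)}\|\le\|v_n^{(k)}\|+Cq^{2n}\big(1+\|v_n^{(k)}\|+\|y_{n+1}^{(k)}\|\big).$$

Thus $1+\|y_{n+1}^{(k)}\|\le(1+Cq^{2n})(1+\|y_n^{(k)}\|)$ beyond an index depending only on $k$. The product of these factors converges. Since $W_n'=y_n/(1-\delta_ny_n)$, (10) follows.

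*Step 3: the limit.* By (9) and (10), $|V_n(s)-W_{n+1}(s)|\le Cq^ns$ and $|W_n(s)-V_n(s)|\le Cq^{2n}s$. So $W_n$ has a limit $W_F$, and

$$|W_n(s)-W_F(s)|\le Cq^ns. \tag{12}$$

By (10) and the Arzelà–Ascoli theorem, all derivatives converge locally uniformly. The $n$-th function (2) built from $TF$ is $-qW_{n+1}(qs)$, which gives (3). This proves (a).

*Step 4: differences of two orbits.* Put $D_n=W_n-\tilde W_n$ and $E_n=V_n-\tilde V_n$. Subtracting the two versions of (8) and (9) gives the exact relations

$$E_n\circ K_n=b_nD_n,\qquad E_n=D_{n+1}-\varepsilon_n\big(\sigma_nD_{n+1}'-\sigma_n(0)D_{n+1}'(0)\big), \tag{13}$$

where

$$b_n=\int_0^1(\tilde K_n^{-1})'\big(\theta K_n+(1-\theta)\tilde K_n\big)\,d\theta,\qquad \sigma_n=\int_0^1\frac{d\theta}{\theta K_{n+1}'+(1-\theta)\tilde K_{n+1}'}.$$

Both coefficients take values in $[\frac12,2]$. By (10), the functions $b_n-1$, $\sigma_n-1$, $K_n'-1$ and $(K_n^{-1})'-1$ are $O(q^{2n})$ for large $n$, together with any fixed number of derivatives. For fixed $j$ and large $n$, we therefore have the pointwise estimates

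$$\big|E_n^{(j)}\circ K_n-D_n^{(j)}\big|\le Cq^{2n}\min\Big\{\sum_{i=0}^j|D_n^{(i)}|,\ \sum_{i=0}^j|E_n^{(i)}\circ K_n|\Big\}\qquad(j\ge0), \tag{14}$$

$$\big|E_n^{(j)}-D_{n+1}^{(j)}+\varepsilon_n\sigma_nD_{n+1}^{(j+1)}\big|\le Cq^{3n}\sum_{i=1}^j|D_{n+1}^{(i)}|\qquad(j\ge1). \tag{15}$$

With norms taken over any interval $[0,\ell]$, we also have

$$\|E_n-D_{n+1}\|\le4\varepsilon_n\|D_{n+1}'\|. \tag{16}$$

*Step 5: injectivity.* Suppose that $W_F=W_{\tilde F}$ on $[0,a]$, where $0<a<\infty$. In this step, constants may depend on $a$, $F$ and $\tilde F$.

Since $K_n'=1+O(q^{2n})$, the compositions $K_n\circ\dots\circ K_1$ converge to a bi-Lipschitz map of $[0,\infty)$ onto itself. Let $s_1$ be the preimage of $a$, and put $s_{n+1}=K_n(s_n)$. Then $s_n\to a$. We claim that

$$D_n=0\ \text{ on } I_n=[0,s_n]\quad\text{for all }n\ge1. \tag{17}$$

Norms of $D_n$, $E_{n-1}$ and their derivatives are now taken over $I_n$. Put $A_n=\|D_n\|$. By (12), $A_n\to0$. By (13), $A_{n+1}=0$ implies $A_n=0$. So if (17) fails, then $A_n>0$ for all large $n$. We show that $A_n$ must then decay both faster than every exponential and at most exponentially.

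From (14) and (16),

$$A_n\le(1+Cq^{2n})\big(A_{n+1}+4\varepsilon_n\|D_{n+1}'\|\big). \tag{18}$$

Since $A_n\to0$, iteration gives $A_n\le C\sum_{r\ge n}q^r\|D_{r+1}'\|$. Suppose that $A_n=O(q^{\beta n})$ for some $\beta\ge0$. Apply Lemma A2 with $\lambda=\phi^{n/2}$ and a fixed $k>2\beta$, using (10). It gives $\|D_n'\|=O(q^{(\beta-1/2)n})$, and hence $A_n=O(q^{(\beta+1/2)n})$. Starting from $\beta=0$, we conclude that $A_n=O(q^{\beta n})$ for every $\beta$.

For the lower bound, fix $k=40$. For this value, $272k^2(k+1)<2\cdot10^7<\phi^k$. Put

$$\lambda_n=\max\Big\{\varepsilon_{n-1}^{-1},\ \big(\|D_n^{(k+1)}\|/A_n\big)^{1/(k+1)}\Big\},\qquad \nu_n=\varepsilon_{n-1}\lambda_n\ge1.$$

For large $n$, Lemma A2 gives

$$\|D_n'\|\le4k^2\lambda_nA_n,\qquad \|D_n^{(k)}\|\le(2k+1)\lambda_n^kA_n,\qquad \sum_{i=0}^k\|D_n^{(i)}\|\le C\lambda_n^kA_n.$$

Inserting the first of these bounds in (18), we get

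$$A_n\le34k^2\,\nu_{n+1}A_{n+1}. \tag{19}$$

Inserting the other two in (14) and (15) with $j=k$, we get for large $n$

$$\tfrac12\varepsilon_n\|D_{n+1}^{(k+1)}\|\le(2k+2)\big(\lambda_n^kA_n+\lambda_{n+1}^kA_{n+1}\big). \tag{20}$$

Suppose that $\nu_{n+1}>8k+8$. Then the left side of (20) equals $\frac12\nu_{n+1}\lambda_{n+1}^kA_{n+1}$, and the second term on the right is at most half of this. Using (19) in the first term gives

$$(\lambda_{n+1}/\lambda_n)^k\le272k^2(k+1)<\phi^k,$$

so $\nu_{n+1}<\nu_n$. In all cases, then, $\nu_{n+1}\le\max\{\nu_n,8k+8\}$, and the sequence $\nu_n$ is bounded. By (19), $A_{n+1}\ge A_n/C$ for large $n$. This contradicts the upper bound and proves (17).

By (17), $L_1=\tilde L_1$ on $[e^{-\phi s_1},1]$. Since $L_0^{-1}=L_1'/L_1'(1)$, the curves $L_0$ and $\tilde L_0$ agree near $1$. If $W_F=W_{\tilde F}$ everywhere, let $a\to\infty$. Then $s_1\to\infty$, and so $L_0=\tilde L_0$. The converse is immediate. This proves (b).

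*Step 6: the expansion.* Put $z_{n,j}=W_n^{(j)}(0)$. Differentiate (9) at $0$ and solve successively for $z_{n,1},z_{n,2},\dots$. The only divisions are by $1+\delta_{n+1}z_{n+1,1}$ and $1-\delta_nV_n'(0)$. Hence

$$z_{n,j}=\Phi_j(\varepsilon_n,\delta_n;z_{n+1,1},\dots,z_{n+1,j+1}),\qquad \Phi_j(\varepsilon,0;z)=z_j-\varepsilon z_{j+1}, \tag{21}$$

where $\Phi_j$ is a universal rational function whose denominator equals $1$ at $\delta=0$. Its Taylor coefficients in $(\varepsilon,\delta)$ at $(0,0)$ are thus polynomials in $z$.

Say that a sequence has an *expansion of order $N$* if it equals

$$\sum_{0\le i<N}\big(\beta_i+(-1)^n\beta_i'\big)q^{in}+O(q^{Nn}),$$

where $\beta_i,\beta_i'$ are universal polynomials in the derivatives of $W_F$ at $0$. By (10), every $z_{n,j}$ has an expansion of order $0$.

Suppose that all of them have expansions of order $N$. Each term in the Taylor expansion of $\Phi_j-z_j$ contains a factor $\varepsilon$ or $\delta$. So $z_{n,j}-z_{n+1,j}$ has an expansion of order $N+1$ with no term $i=0$. Summing from $n$ to infinity and using $z_{n,j}\to W_F^{(j)}(0)$, we obtain an expansion of $z_{n,j}$ of order $N+1$. Thus expansions of all orders exist. Since $\sum_{r\ge n}\varepsilon_r=q^n$, the first ones are

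$$z_{n,1}=c_1-2c_2q^n+O(q^{2n}),\qquad z_{n,2}=2c_2+O(q^n).$$

Put $u_n(t)=h_n(t)-\phi t=(-q)^nW_n(q^nt)$. By Taylor's formula and (10),

$$u_n(t)=(-1)^n\sum_{j=1}^{N-1}q^{(j+1)n}z_{n,j}\frac{t^j}{j!}+O\big(q^{(N+1)n}t^N\big).$$

We have $L_n(x)=e^{-\phi t}e^{-u_n(t)}$, and (7) gives $|u_n(t)|\le\min\{qt,Cq^{2n}t\}$. Expand the second exponential and insert the expansions of the $z_{n,j}$. Every remainder is at most $Cq^{Nn}e^{-t}$ times a fixed polynomial in $t$. This proves (4) and (5). ■

We now classify the rates. For $m\ge1$, define

$$P_m(t)=\sum_{r=0}^{m-1}\gamma_r\frac{m!}{(m-r)!}\,t^{m-r},\qquad \gamma_r=\frac{(-1)^rq^{r(r+3)/2}}{(1-q)(1-q^2)\cdots(1-q^r)},\quad\gamma_0=1. \tag{22}$$

Thus $P_1=t$, $P_2=t^2-2t$ and $P_3=t^3-3t^2+6q^2t$.

**Theorem 2.** *Let $F$ and $\tilde F$ be admissible with $L_0\ne\tilde L_0$. Put $D=W_F-W_{\tilde F}$ and $\Delta_n=\|L_n-\tilde L_n\|$. Exactly one of the following cases holds.*

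*(i) $D(s)=cs^m+O(s^{m+1})$ at $0$, for some integer $m\ge1$ and some $c\ne0$. Then, uniformly in $x$,*

$$L_n(x)-\tilde L_n(x)=(-1)^{n+1}c\,q^{(m+1)n}x^\phi P_m(t)+O(q^{(m+2)n}). \tag{23}$$

*In particular, $\phi^{(m+1)n}\Delta_n$ has a finite positive limit.*

*(ii) All derivatives of $D$ vanish at $0$, but $D$ is not identically zero near $0$. Then $\Delta_n=O(q^{Nn})$ for every $N$, and $\phi^{-n}\log\Delta_n\to0$.*

*(iii) The number $a=\sup\{s:D=0\text{ on }[0,s]\}$ is positive and finite. Then*

$$\lim_{n\to\infty}\phi^{-n}\log\Delta_n=-\phi a. \tag{24}$$

*For $\tilde F=G$ we have $D=W_F$ and $\Delta_n=\|L_n-G\|$.*

**Proof.** By Theorem 1(b), $D$ is not identically zero, so the three cases are exhaustive.

Put $d_{n,j}=D_n^{(j)}(0)$ and $S_{n,j}=\sum_{i=1}^j|d_{n,i}|$. Evaluating (14) and (15) at $0$ gives

$$d_{n,j}-d_{n+1,j}=-\varepsilon_nd_{n+1,j+1}+O\big(q^{2n}S_{n+1,j}+q^{3n}S_{n+1,j+1}\big). \tag{25}$$

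Suppose that $D(s)=cs^m+O(s^{m+1})$, allowing $c=0$ for the moment. By (25),

$$S_{n,j}\le(1+Cq^n)S_{n+1,j}+Cq^n|d_{n+1,j+1}|.$$

For $j<m$ we have $S_{n,j}\to0$, so $S_{n,j}\le C\sum_{r\ge n}q^r|d_{r+1,j+1}|$. Downward induction from $S_{n,m}=O(1)$ yields $S_{n,j}=O(q^{(m-j)n})$ for $j\le m$.

The error term in (25) for $j=m-r$, with $1\le r<m$, is therefore $O(q^{(r+2)n})$. Also $d_{n,m}=m!\,c+O(q^n)$. Summing (25) from $n$ to infinity and using induction on $r$, we obtain

$$d_{n,m-r}=m!\,c\,\gamma_rq^{rn}+O(q^{(r+1)n})\qquad(0\le r<m),$$

because $\gamma_r=-\gamma_{r-1}q^{r+1}/(1-q^r)$. Taylor's formula and (10) now give

$$h_n(t)-\tilde h_n(t)=(-q)^nD_n(q^nt)=(-1)^nc\,q^{(m+1)n}P_m(t)+O\big(q^{(m+2)n}(1+t)^{m+1}\big). \tag{26}$$

By the mean value theorem and (7), $L_n-\tilde L_n=-e^{-\phi t-\xi}(h_n-\tilde h_n)$ with $|\xi|\le\min\{qt,Cq^{2n}t\}$. This proves (23). Taking $c=0$ and $m$ arbitrary proves the first assertion of (ii).

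Next, define $a$ as in (iii), so that $a=0$ in case (ii). Take $s$ with $D(s)\ne0$. At $x=\exp(-\phi^ns)$, (2) gives

$$|L_n(x)-\tilde L_n(x)|\sim q^n|D(s)|\exp(-\phi^{n+1}s).$$

Such points $s$ have infimum $a$. Hence $\liminf\phi^{-n}\log\Delta_n\ge-\phi a$. As $\Delta_n\le1$, this completes (ii).

If $a>0$, then (17) shows that $L_n=\tilde L_n$ for $x\ge\exp(-\phi^ns_n)$. To the left of that point, both curves are at most $\exp(-h_n(\phi^ns_n))=\exp(-\phi^{n+1}s_{n+1})$. Since $s_n\to a$, (24) follows. ■

It remains to see which cases occur. For a smooth function $f$ on an interval and $r>0$, put

$$[f]_r=\sum_{j\ge1}\|f^{(j)}\|\,\frac{r^j}{(j!)^2}.$$

**Theorem 3.** *(a) For every $\rho>0$ there is an $\eta_0>0$ with the following property. Every $U\in C^\infty[0,\infty)$ with $U(0)=0$ and $[U]_\rho\le\eta_0$ equals $W_F$ for some admissible $F$. Consequently, for $\tilde F=G$, case (i) of Theorem 2 occurs for every $m\ge1$, case (ii) occurs, and case (iii) occurs for every $a>0$.*

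*(b) The Lorenz curves $L_0$ with $c_1=W_F'(0)\ne0$ form an open dense subset of all Lorenz curves in the uniform metric. For them,*

$$\|L_n-G\|\sim\frac{|c_1|}{e\phi}\,\phi^{-2n}.$$

**Proof.** (a) We solve (9) backwards. For $n\ge-1$, put

$$r_n=\rho-\frac{\rho}{2(n+2)},\qquad \omega_n=\frac{r_{n+1}-r_n}2,\qquad r_n'=r_n+\omega_n,\qquad \kappa_n=\frac{16\rho\,\varepsilon_n}{\omega_n^2}.$$

Then $\rho/2\le r_n<\rho$. Since $\omega_n$ is of order $n^{-2}$, we have $\sum\kappa_n<\infty$. For the same reason, we can choose $\eta>0$ such that for all $n\ge-1$

$$|\delta_{n+1}|\eta\le\min\Big\{\frac\rho4,\frac{\omega_n^2}{16\rho}\Big\},\qquad |\delta_n|(1+\kappa_n)\eta\le\omega_n.$$

Suppose that $W_{n+1}(0)=0$ and $[W_{n+1}]_{r_{n+1}}\le\eta$. Then $\|\delta_{n+1}W_{n+1}'\|\le\frac12$. By Lemma A3(b),

$$[W_{n+1}']_{r_n'}\le4\rho\,\omega_n^{-2}[W_{n+1}]_{r_{n+1}},$$

so that $[\delta_{n+1}W_{n+1}']_{r_n'}\le\frac14$. On $[-\frac12,\frac12]$ we have $[\log(1+\cdot)]_z\le\sum_{j\ge1}(2z)^j\le4z$ for $z\le\frac14$.

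Define $V_n$ by (9), and then $K_n=\mathrm{id}+\delta_nW_n$ as the inverse of $\mathrm{id}-\delta_nV_n$. Parts (a) and (c) of Lemma A3 show that this is possible, that $\frac23\le K_n'\le2$, and that

$$[W_n]_{r_n}\le[V_n]_{r_n'}\le(1+\kappa_n)[W_{n+1}]_{r_{n+1}}.$$

Put $\eta_0=\eta/\prod_{n\ge-1}(1+\kappa_n)$. For any $M$, we can start from $W_M=U$ and descend to $n=-1$, keeping $[W_n]_{\rho/2}\le\eta$. The estimates of Step 3 give $|W_n(s)-U(s)|\le Cq^ns$, with $C$ depending only on $\rho$.

Let $M\to\infty$ along a diagonal subsequence. By the Arzelà–Ascoli theorem, we obtain a smooth solution of (8) and (9) for all $n\ge-1$, with $W_n\to U$ and $\frac23\le K_n'\le2$.

Define $h_n$ by (8) and $L_n$ by (2). Each $L_n$ is a continuous, strictly increasing distribution function on $[0,1]$. The first identity of (6) holds, and it says that $L_{n+1}'$ is proportional to $L_n^{-1}$. Thus $L_{n+1}=TL_n$, and $F=L_{-1}$ has $W_F=U$.

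For the last assertion of (a), take small multiples of $s^me^{-s}$, of $e^{-1/s}$, and of $e^{-1/(s-a)}1_{\{s>a\}}$. The first function has finite $[\cdot]_\rho$ for all $\rho$. For the other two, Cauchy's estimate on the disc $|z-s|\le s/2$ bounds the $j$-th derivative of $e^{-1/s}$ by

$$j!\,(2/s)^je^{-2/(3s)}\le3^j(j!)^2,$$

so any $\rho<1/3$ will do.

(b) The asymptotic formula follows from (5). By (12), $c_1$ is the uniform limit of

$$W_n'(0)=(-\phi^2)^n\big(\mu_{n-1}^{-1}-\phi\big). \tag{27}$$

For Lorenz curves, $\int_0^1|L^{-1}-\tilde L^{-1}|=\int_0^1|L-\tilde L|$ and $\int_0^1L^{-1}\ge\frac12$. Hence $T$ and each $\mu_n$ are continuous in the uniform metric. So is $c_1$, which proves openness.

For density, let $\mathcal H$ be the class of smooth $h$ on $[0,\infty)$ with $h(0)=0$, $\inf h'>0$, and all derivatives of positive order bounded. This class is closed under inversion.

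Consider those $F$ whose quantile function is a polynomial $p$ with $p(0)=0$, $p(1)=1$ and $p'>0$ on $[0,1]$. Positive multiples of such polynomials approximate every admissible quantile function in $L^1$, so these $F$ give a dense set of Lorenz curves. Put $L_{-1}=F$. Then $g_{-1}(t)=-\log p(e^{-t})$ belongs to $\mathcal H$. The identities (6) hold for all $n\ge-1$ and show that every $h_n$ belongs to $\mathcal H$.

Fix a smooth, compactly supported $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $\chi'(0)=1$, and fix a large $M$. Put $\tilde W_M=W_M-\theta\chi$. Define $\tilde h_{M-1},\dots,\tilde h_{-1}$ backwards by the first identity of (6).

At each of these finitely many steps, $\tilde h_n-h_n$ and each of its derivatives are uniformly $O(\theta)$, with constants depending on $F$, $M$ and $\chi$. So for small $\theta$ all these functions lie in $\mathcal H$. As in (a), they come from an admissible $\tilde F$, and $\tilde L_0\to L_0$ uniformly as $\theta\to0$.

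For $n\ge M$, put $B_n=\max_{0\le j\le2}\|D_n^{(j)}\|$, with norms over $[0,\infty)$. These numbers are finite by (10), (13) and induction. By (14),

$$\|E_n^{(j)}\|\le(1+Cq^{2n})B_n\qquad(j\le2).$$

Use (16) for $j=0$, and (15) with Lemma A1 for $j=1,2$. This gives

$$\|D_{n+1}^{(j)}\|\le\|E_n^{(j)}\|+Cq^nB_{n+1}.$$

Hence $B_n\le CB_M$ for all $n\ge M$, provided that $M$ exceeds an absolute constant. Since $D_M=\theta\chi$, summing (25) with $j=1$ yields

$$|c_1-\tilde c_1-\theta|\le C_\chi\,q^M|\theta|,$$

where $C_\chi$ depends only on $\chi$. Choose $M$ with $C_\chi q^M<1$. Then $\tilde c_1\ne c_1$ for all small $\theta\ne0$. Thus either $c_1\neq 0$, or $L_0$ is a limit of curves with $\tilde c_1\ne0$. ■

### 1.2. REFLECTED CASE

Here we restrict attention to continuous, strictly increasing distribution functions $F$ on $[0,1]$, with $F(0)=0$ and $F(1)=1$. For these, the reflected curve $T^{ref}F$ of (*Ignatov* & *Yordanov*, 2024, Section 1.2) is the inverse of the function

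$$x\mapsto\frac{\int_0^x(1-F(u))\,du}{\int_0^1(1-F(u))\,du}.$$

Put $L_n^{ref}=(T^{ref})^{n+1}F$, $F^*(x)=1-F^{-1}(1-x)$ and $\tau=-\log(1-x)$. The choice $\tilde F(x)=1-(1-x)^q$ below gives $\tilde F^*=G$, and so describes the convergence to the Kumaraswamy limit.

**Theorem 4.** *Let $F$ and $\tilde F$ be as above, with $L_0^{ref}\ne\tilde L_0^{ref}$. Then Theorem 2 holds for $D=W_{F^*}-W_{\tilde F^*}$ and $\Delta_n=\|L_n^{ref}-\tilde L_n^{ref}\|$, with two changes. The limit in (24) is $-a$, and (23) is replaced by*

$$L_n^{ref}(x)-\tilde L_n^{ref}(x)=(-1)^{n+1}c\,q^{(m+1)n+1}(1-x)^qP_m(q\tau)+O(q^{(m+2)n}). \tag{28}$$

**Proof.** Since $(F^*)^{-1}(u)=1-F(1-u)$, we have $(T^{ref}F)^*=T(F^*)$. This is the reduction to the primal case used by Ignatov and Yordanov. Building $h_n$ and $g_n$ from $F^*$, we get $L_n^{ref}(x)=1-e^{-g_n(\tau)}$.

By (7), both $g_n(\tau)$ and $\tilde g_n(\tau)$ are at least $\tau/2$ and equal $q\tau+O(q^{2n}\tau)$. Two applications of the mean value theorem give

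$$L_n^{ref}(x)-\tilde L_n^{ref}(x)=-e^{-\xi}\big(q+O(q^{2n})\big)\,(h_n-\tilde h_n)(g_n(\tau)),$$

with $\xi$ between $g_n(\tau)$ and $\tilde g_n(\tau)$. Now (26) yields (28) and the first assertion of (ii).

If $D(s)\ne0$, the modulus of the difference at $\tau=h_n(\phi^ns)$ is asymptotic to $q^{n+1}|D(s)|\exp(-\phi^ns)$. If $a>0$, then by (17) the difference vanishes for $\tau\le h_n(\phi^ns_n)$, and it is at most $\exp(-\phi^ns_n)$ for larger $\tau$. These two facts give the remaining assertions. ■

## 2. DISCUSSION

**Remark 5.** For $L_0(x)=x^\beta$ with $\beta\ge1$, all iterates are powers. The Möbius identity of Step 1 gives

$$W_F(s)=\sqrt5\,\frac{\beta-\phi}{\beta+q}\,s.$$

So power curves exhibit only the case $m=1$ of Theorem 2. The higher rates and the superexponential cases cannot be read off from bounds by powers.

**Remark 6.** By (3), the $m$-th Taylor coefficient of $W_F$ is multiplied by $-q^{m+1}$ at each iteration. These multipliers satisfy infinitely many multiplicative relations, such as $(-q^2)^2(-q^3)=-q^7$. In general, resonances of this kind can produce powers of $n$ in an asymptotic expansion. Formula (4) shows that none appear here.

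The series (4) does not determine the orbit, since it sees only the derivatives of $W_F$ at $0$. The whole function $W_F$ does determine it.

**Remark 7.** The Gini index associated with $L_n$ is $2\mu_n-1$. By (12) and (27), it equals

$$\sqrt5-2+2c_1(-1)^nq^{2n+4}+O(q^{3n}).$$

In case (iii) with $\tilde F=G$, (17) and (27) show that it equals $\sqrt5-2$ exactly for all $n\ge0$, although no iterate equals $G$.

**Remark 8.** Suppose that two admissible distributions satisfy $\Delta_n\le\exp(-c\phi^n)$ for some $c>0$ and infinitely many $n$. By Theorems 2 and 1(b), their Lorenz curves agree near $1$. Thus their upper quantiles coincide up to a scale factor. If such a bound holds for every $c$, the two distributions themselves coincide up to scale.

## CONCLUSION

For every non-negative starting variable with a positive finite mean, the convergence of the iterated Lorenz curves is governed by one smooth function, on which the Lorenz operator acts linearly. This gives an expansion to all orders, the full list of exponential rates, the generic rate, and the sharp doubly exponential limit on the speed. Two questions remain open. Theorem 3(a) gives only a sufficient condition for a function to be of the form $W_F$, and we have not determined the finer rates within case (ii).

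## APPENDIX

The lemmas below are versions of classical facts: a maximum principle, the Landau–Kolmogorov inequalities, and the method of majorants for Gevrey functions.

**Lemma A1.** *Let $y\in C^1[0,\infty)$ be bounded, and let $y-\sigma y'=f$, where $f$ is bounded and $\sigma$ is positive and bounded. Then $\|y\|\le\|f\|$.*

**Proof.** If $y(s_0)>\|f\|$, then $y'\ge(y-\|f\|)/\|\sigma\|$ from $s_0$ onwards. So $y$ grows exponentially, a contradiction. The same argument applies to $-y$. ■

**Lemma A2.** *Let $k\ge1$, and let $f$ be of class $C^{k+1}$ on a compact interval of length $\ell$. Suppose that $\lambda\ge4k/\ell$, $\|f\|\le A$ and $\|f^{(k+1)}\|\le\lambda^{k+1}A$. Then*

$$\|f^{(j)}\|\le2(2k^2\lambda)^jA\quad(1\le j\le k),\qquad \|f^{(k)}\|\le(2k+1)\lambda^kA.$$

**Proof.** Each point $s$ is an endpoint of a subinterval of length $2k/\lambda$. By symmetry, assume that it is the left endpoint.

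The Taylor polynomial of $f$ of degree $k$ at $s$ is bounded by $2A$ on $[s,s+1/\lambda]$. Markov's inequality states that $\|p'\|\le2k^2\lambda\|p\|$ for polynomials $p$ of degree at most $k$ on an interval of length $1/\lambda$. Applying it $j$ times gives the first bound.

The $k$-th difference of $f$ at $s$ with step $2/\lambda$ has modulus at most $2^kA$. It equals $(2/\lambda)^kf^{(k)}(\xi)$ for some $\xi\in[s,s+2k/\lambda]$. Hence $|f^{(k)}(s)|\le\lambda^kA+(2k/\lambda)\lambda^{k+1}A$. ■

**Lemma A3.** *For smooth functions, the following hold.*

*(a) $[f\circ g]_r\le[f]_z$ whenever $[g]_r\le z$.*

*(b) $[f']_r\le4r'(r'-r)^{-2}[f]_{r'}$ for $0<r<r'$.*

*(c) Let $V$ be defined on $[0,\infty)$ with $V(0)=0$. Suppose that $r<r'\le2r$, $\delta\neq0$ and $|\delta|[V]_{r'}\le r'-r$. Then $\mathrm{id}-\delta V$ is a diffeomorphism of $[0,\infty)$ with derivative in $[\frac12,\frac32]$. Its inverse $\mathrm{id}+\delta W$ satisfies $[W]_r\le[V]_{r'}$.*

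**Proof.** (a) Faà di Bruno's formula reads

$$\frac{(f\circ g)^{(k)}}{k!}=\sum_{j=1}^k\frac{f^{(j)}\circ g}{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\ \prod_{i=1}^j\frac{g^{(k_i)}}{k_i!}.$$

We have $k!/(k_1!\cdots k_j!)\ge j!$. Indeed, the left side counts the ordered partitions of a $k$-set into blocks of these sizes, and $j$ given elements can be placed in distinct blocks in $j!$ ways. Multiply the formula by $r^k/k!$, use this inequality, and sum over $k$.

(b) With $\vartheta=r/r'$, we have $(j+1)^2\vartheta^j\le(1-\sqrt\vartheta)^{-2}\le4(1-\vartheta)^{-2}$. Compare the two series term by term.

(c) We have $|\delta|\|V'\|\le(r'-r)/r'\le\frac12$, which gives the first assertion. Define $W^{[0]}=0$ and $W^{[i+1]}=V\circ(\mathrm{id}+\delta W^{[i]})$.

Suppose that $[W^{[i]}]_r\le[V]_{r'}$. Then $|\delta|\,\|(W^{[i]})'\|\le(r'-r)/r\le1$, so $\mathrm{id}+\delta W^{[i]}$ maps $[0,\infty)$ into itself. Also $[\mathrm{id}+\delta W^{[i]}]_r\le r'$, so (a) gives $[W^{[i+1]}]_r\le[V]_{r'}$.

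Since $|\delta|\|V'\|\le\frac12$, the sequence $W^{[i]}$ converges pointwise to $W$. By the Arzelà–Ascoli theorem, all derivatives converge locally uniformly, and Fatou's lemma passes the bound to the limit. ■
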